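\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{On positionality of subgame perfect and Nash equilibria in SCAR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pure positional equilibria of the selfish cops and adversarial robber games $\Gamma_N(G|s_0,\gamma,\varepsilon)$, $N\geq3$. Konstantinidis and Kehagias showed that trigger strategies equilibria of these games are positional only on exceptional graphs. We allow all pure positional profiles and prove that a subgame perfect one exists for every graph and initial state iff $\varepsilon=0$ or $(1-\varepsilon)\gamma^{\kappa}\leq\varepsilon/(N-2)$, where $\kappa=4$ for $N=3$ and $\kappa=2$ for $N\geq4$. For all other parameter values existence fails on some cop-win graph, which disproves an earlier existence theorem. Moreover, if $\varepsilon>0$ and $(1-\varepsilon)\gamma^{N+1}>\varepsilon/(N-2)$, there is a game in which a trigger strategies equilibrium captures the robber but no pure positional Nash equilibrium does.
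\end{abstract}

\section{Introduction}

The game of \emph{selfish cops and adversarial robber} (SCAR) is due to Konstantinidis and Kehagias \cite{KK1}. It is a version of cops and robber (CR) \cite{NW} in which $N-1$ cops compete for a reward, discounted by a factor $\gamma$ per turn. The cops who take no part in the capture share a fraction $\varepsilon$ of it. The game always has a Nash equilibrium (NE) in \emph{trigger strategies}, which remember who deviated and punish him as hard as possible.

In \cite{KK2} the same authors list the games in which such an equilibrium is \emph{positional}, i.e., needs no memory. For $\varepsilon>0$ the list contains only the two-vertex path, with $N=3$. For $\varepsilon=0$ it contains only paths and two special classes of graphs with cop number above $N-1$.

A positional trigger profile is a special kind of positional subgame perfect equilibrium (SPE). So the list leaves open whether, in the other games, memory is needed by equilibrium play itself or only by the trigger construction. We treat \emph{all} pure positional profiles and find exactly the values of $N,\gamma,\varepsilon$ for which every game has a positional SPE (Theorem \ref{main}). They include $\varepsilon=0$ with arbitrary $N$ and $\gamma$. When $\varepsilon>0$ and $(1-\varepsilon)\gamma^{N+1}>\varepsilon/(N-2)$, we also give a game in which capture occurs under a trigger NE but under no pure positional NE.

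These results correct the literature. Theorem 4.1 of \cite{KK1} (arXiv numbering) asserts that, for $N=3$ and all $G,\gamma,\varepsilon$, some pure positional profile is a NE from every initial state. The argument, also used in \cite{K}, takes a randomized stationary equilibrium \cite{Fink} and replaces each randomized move by a pure best move. This preserves the payoff of the mover, but may change the payoffs of the others. Theorem \ref{main} shows that the assertion is false, and proves it, by other means, for all parameter values for which it is true.

Games without pure positional equilibria are known when states, moves and payoffs can be chosen freely \cite{ZGL,AGH,BGMOV}. In SCAR only an undirected graph can be chosen, and every player may pass or wander off. Our examples adapt three known ideas: an odd cycle of conflicting preferences, as in the ``bad gadget'' of \cite{GSW}; a player who selects the entrance to a cycle that has no SPE, as in \cite{BGMOV}; and escape routes that force the moves of the cops, as in the hardness proofs for CR \cite{GR,Kin}.

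\section{Preliminaries}

Graphs on which the game is played are finite, simple, undirected and connected. We write $N[v]$ for the closed neighborhood of $v$, and say that a cop on $v$ \emph{covers} the vertices of $N[v]$. A graph is \emph{cop-win} if its cop number is one.

Throughout, $N\geq3$, $\gamma\in(0,1)$ and $\varepsilon\in[0,\frac1{N-1}]$. The players of $\Gamma_N(G|s_0,\gamma,\varepsilon)$ are the cops $C_1,\dots,C_{N-1}$ and the robber $R$, who is player $N$. A \emph{state} lists their vertices and the player to move; $s_0$ is the initial state. The players move in the cyclic order $C_1,\dots,C_{N-1},R$, one per \emph{turn}. A player on $v$ moves to a vertex of $N[v]$, and the resulting state is a \emph{successor} of the current one.

The game ends at the first \emph{capture state}, in which $K\geq1$ cops share the vertex of $R$. If this happens after $t$ turns, $R$ gets $-\gamma^t$. If $K\leq N-2$, each of these $K$ cops gets $\frac{1-\varepsilon}{K}\gamma^t$ and each other cop gets $\frac{\varepsilon}{N-K-1}\gamma^t$. If $K=N-1$, each cop gets $\frac{1}{N-1}\gamma^t$. Without capture all payoffs are zero. Put
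\[
a=1-\varepsilon,\qquad b=\frac{\varepsilon}{N-2},\qquad D=\frac{\log(a/b)}{\log(1/\gamma)}\quad(\text{for }\varepsilon>0).
\]
Every capture at time $t$ pays each cop between $b\gamma^t$ and $a\gamma^t$. A cop who moves onto $R$ is the sole captor; he gets $a\gamma^t$ and every other cop gets $b\gamma^t$. Since $a\gamma^D=b$, the number $D$ is the delay that a cop will accept in order to be the captor.

All strategies below are pure. A strategy is \emph{positional} if it depends only on the current state. A profile is a NE if no player gains by switching to another strategy, positional or not. A positional profile is a SPE of the game starting at $s_0$ iff it is a NE from every state reachable from $s_0$. We write $T(s)$ for the capture time from $s$ under the positional profile being discussed.

We write $\widehat T(s)$ for the capture time when the cops jointly minimize it and $R$ maximizes it; the corresponding moves are \emph{CR-optimal}. Thus $\widehat T=0$ at capture states. Elsewhere $\widehat T(s)-1$ is the minimum (if a cop moves) or the maximum (if $R$ moves) of $\widehat T$ over the successors of $s$. Both $T$ and $\widehat T$ may be infinite.

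Let $\Gamma_N^m$ be the zero-sum game in which player $m$ maximizes his payoff and all the others minimize it. Let $\phi_m^n$ be the strategy of player $n$ in a positional profile that is optimal in $\Gamma_N^m$ from every state \cite{FV}. In a \emph{trigger strategies profile}, player $n$ uses $\phi_n^n$ until another player $m$ deviates, and $\phi_m^n$ afterwards. This is a NE \cite{KK1}: at each state of the play, a player obtains at least his value by conforming and at most his value by deviating. It is positional in the sense of \cite{KK2} when $\phi_m^n$ does not depend on $m$ at the states reachable from $s_0$. It is then optimal in every $\Gamma_N^m$ from all these states, and hence a SPE.

Our goal is the following theorem.

\begin{theorem}\label{main}
Let $\kappa=4$ if $N=3$, and $\kappa=2$ if $N\geq4$.
\begin{enumerate}
\item If $\varepsilon=0$ or $(1-\varepsilon)\gamma^\kappa\leq\frac{\varepsilon}{N-2}$, then every graph $G$ has a pure positional profile which is a SPE of $\Gamma_N(G|s_0,\gamma,\varepsilon)$ for all $s_0$. If $\varepsilon>0$, this profile leads to capture whenever $\widehat T(s_0)<\infty$.
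\item For all other $\gamma,\varepsilon$ there are a cop-win graph $G$ and a state $s_0$ such that $\Gamma_N(G|s_0,\gamma,\varepsilon)$ has no pure positional SPE.
\item If $\varepsilon>0$ and $(1-\varepsilon)\gamma^{N+1}>\frac{\varepsilon}{N-2}$, there are $G$ and $s_0$ such that some trigger strategies NE of $\Gamma_N(G|s_0,\gamma,\varepsilon)$ leads to capture, but no pure positional NE does.
\end{enumerate}
\end{theorem}

For $N=3$, Parts 2 and 3 concern the same parameter values. We will use three basic facts.

\begin{lemma}\label{basic}
The following hold in every game $\Gamma_N(G|s_0,\gamma,\varepsilon)$.
\begin{enumerate}
\item A positional profile is a SPE iff, at each reachable noncapture state, the mover selects a successor from which his payoff under the profile is largest.
\item In the play of a NE, a cop who is adjacent to $R$ on his own turn captures $R$.
\item If $\varepsilon>0$, a positional SPE satisfies $\widehat T(s)\leq T(s)\leq(1+D)\widehat T(s)$ at every reachable state $s$.
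\end{enumerate}
\end{lemma}

\begin{proof}
1. This is the one-step deviation principle. Necessity is clear. Conversely, the condition says that the payoff of each player solves the optimality equation of the discounted decision problem he faces, so it is the value of that problem.

2. Capturing at time $t$ pays $a\gamma^t$, and any other move pays at most $a\gamma^{t+1}$.

3. The lower bound holds because $R$ can switch to CR-optimal play. For the upper bound use induction on finite $\widehat T(s)$, the case $0$ being trivial. Let $s'$ be the successor selected at $s$. If $R$ moves, then $\widehat T(s')\leq\widehat T(s)-1$ and we are done. If a cop moves, let $s''$ be a CR-optimal successor. Part 1 gives $a\gamma^{T(s')}\geq b\gamma^{T(s'')}$. Hence $T(s)\leq1+D+T(s'')\leq(1+D)\widehat T(s)$.
\end{proof}

\section{Analysis}

For $\varepsilon>0$, the inequality $(1-\varepsilon)\gamma^k\leq\frac{\varepsilon}{N-2}$ is equivalent to $D\leq k$. Sections \ref{s1}--\ref{s3}, together with Lemma \ref{basic}(3), prove Part 1 of Theorem \ref{main}. Section \ref{s4} proves Part 2 for $N\geq4$. Section \ref{s5} proves Part 2 for $N=3$, and Part 3.

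\subsection{Case $\varepsilon=0$}\label{s1}

\begin{proposition}
If $\varepsilon=0$, every graph has a positional profile which is a SPE for all $s_0$.
\end{proposition}

\begin{proof}
We modify the usual backward labeling of CR states. Give label $0$ to the capture states. At stage $t=0,1,2,\dots$ give label $t+1$ to every unlabeled state $s$ such that
\begin{enumerate}
\item[(i)] all successors of $s$ have labels at most $t$, or
\item[(ii)] a cop moves at $s$, $N$ divides $t$, and some successor has label $t$.
\end{enumerate}
In case (i) too some successor has label $t$, since otherwise $s$ would have been labeled earlier. Let the mover select a successor with label $t$. A state that is never labeled has a successor that is never labeled; let the mover select it, and give all such states label $\infty$. Then $T(s)$ is the label of $s$.

The robber always selects a successor of largest label, which is best for him. This label is positive because he may stay in place, so he never moves onto a cop. Consequently, a cop who selects a successor with label $t$ gets $\gamma^{t+1}$ if $t$ is a finite multiple of $N$, and $0$ otherwise.

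Consider a state $s$ at which a cop moves. If no successor has a finite label divisible by $N$, all his moves pay $0$. Otherwise let $t$ be the least such label. Neither rule applies to $s$ before stage $t$, and (ii) applies at stage $t$. So he selects a successor with label $t$, which is best for him. Now apply Lemma \ref{basic}(1).
\end{proof}

\subsection{Case $\varepsilon>0$ and $D\leq2$}\label{s2}

\begin{proposition}
If $\varepsilon>0$ and $D\leq2$, every graph has a positional profile which is a SPE for all $s_0$.
\end{proposition}

\begin{proof}
Let $k(s)\leq\infty$ be the number of robber turns in CR-optimal play from $s$. The recursion for $\widehat T$ gives $k(s)=\min k(s')$ when a cop moves and $k(s)=1+\max k(s')$ when $R$ moves, where $s'$ ranges over the successors. Call a move \emph{admissible} if it attains this minimum or maximum and is not a move of $R$ onto a cop. An admissible move always exists, since $k=0$ at capture states and $R$ may stay in place.

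If $k(s)=\infty$, select any admissible move; capture then never occurs. If $k(s)<\infty$, every admissible play from $s$ ends with a capturing move of a cop, after exactly $k(s)$ robber turns. So the admissible moves form an acyclic digraph on these states. By backward induction, select at each of them an admissible move that is best for the mover among admissible moves.

An inadmissible move of $R$ leads to an earlier capture. Suppose that the selected move of a cop leads to capture at time $t$. An inadmissible move leads to no capture, or to a capture by a cop's move after more robber turns, hence at time at least $t+2$. It pays at most $a\gamma^{t+2}\leq b\gamma^t$. When $k(s)=\infty$, all moves of a cop pay $0$. Thus Lemma \ref{basic}(1) applies.
\end{proof}

\subsection{Case $N=3$, $\varepsilon>0$ and $2<D\leq4$}\label{s3}

Here $C_1$ may prefer to let $R$ make an extra move, so the preceding argument fails. We replace it by a sequence of monotone fixed point problems.

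\begin{proposition}
If $N=3$, $\varepsilon>0$ and $2<D\leq4$, every graph has a positional profile which is a SPE for all $s_0$.
\end{proposition}

\begin{proof}
At a state where player $n$ moves, encode a capture after $t$ turns by the \emph{index} $\theta=t+n-1$. Captures made by moves of $C_1$ have indices $3k+1$, and those made by moves of $C_2$ have indices $3k+2$. Let $\Theta=\{1,2,4,5,7,8,\dots\}$. Since $a\gamma^4\leq b<a\gamma^2$, the following orders list the indices by nonincreasing payoff:
\begin{align*}
C_1:&\quad 1\succ4\succ2\succ7\succ5\succ10\succ8\succ\cdots\succ\infty,\\
C_2:&\quad 2\succ1\succ5\succ4\succ8\succ7\succ\cdots\succ\infty.
\end{align*}
Let $U_n$ be the set of noncapture states at which player $n$ moves. Given $f:U_1\to\Theta\cup\{\infty\}$, assign values as follows.
\begin{enumerate}
\item A state of $U_3$ gets $3$ plus the maximum of $f$ over its noncapture successors.
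\item A state of $U_2$ gets the best value of a successor in the order of $C_2$, a capture successor counting as $2$.
\item A state $s\in U_1$ gets the best value of a successor in the order of $C_1$, a capture successor counting as $1$. Call this value $\Psi f(s)$.
\end{enumerate}
Suppose that $\Psi f=f$, and let each mover select a successor that realizes his value. Then the value of each state is the index of the resulting capture, and is $\infty$ if there is none. By Lemma \ref{basic}(1) the profile is a SPE. It remains to find such an $f$. Write $[f=\theta]$ for $f^{-1}(\theta)$.

\medskip\noindent\underline{Claim.} \emph{For $\theta\in\Theta$, the set $[\Psi f=\theta]$ is determined by the sets $[f=\theta']$ with $\theta'\leq\theta$. It does not shrink if $[f=\theta]$ is enlarged and the sets with $\theta'<\theta$ are kept fixed.}

\medskip
The sets $[f=\theta']$ with $\theta'\leq3k-1$ determine which states of $U_3$ have any given value at most $3k+2$. The same then holds for $U_2$, since these values form an initial segment of the order of $C_2$. All indices that precede $3k+1$ in the order of $C_1$ are smaller than $3k+1$. This proves the claim for $\theta=3k+1$.

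Let $\theta=3k+2$, fix the sets with $\theta'<\theta$, and put $Z=[f=\theta]$. In $U_3$, the sets of states with any given value at most $3k+4$ are now fixed. A state of $U_3$ has value $3k+5$ iff all its noncapture successors have $f\leq3k+2$ and not all have $f\leq3k+1$. The set of these states is determined by $Z$ and is nondecreasing in $Z$.

A state of $U_2$ has value $3k+4$ iff some successor has this value, none has value at most $3k+2$, and none has value $3k+5$. So the set of these states is nonincreasing in $Z$. Finally, $\Psi f(s)=3k+2$ iff some successor has this value, none has value at most $3k+1$, and none has value $3k+4$. So $[\Psi f=\theta]$ is determined by $Z$ and is nondecreasing in $Z$. The claim follows.

\medskip
We now choose disjoint sets $Z_\theta\subseteq U_1$ in increasing order of $\theta$, with the following property: if $[f=\theta']=Z_{\theta'}$ for all $\theta'\leq\theta$, then $[\Psi f=\theta']=Z_{\theta'}$ for all $\theta'\leq\theta$.

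Given the sets with $\theta'<\theta$, let $U'$ be the rest of $U_1$. For $Z\subseteq U'$, let $f_Z$ equal $\theta'$ on each $Z_{\theta'}$, $\theta$ on $Z$, and $\infty$ elsewhere. The map $Z\mapsto[\Psi f_Z=\theta]$ sends subsets of $U'$ to subsets of $U'$ by the induction hypothesis, and is monotone by the claim. Iterating it from $\emptyset$ gives a fixed point $Z_\theta$, which has the required property by the claim. The function equal to $\theta$ on each $Z_\theta$, and to $\infty$ elsewhere, satisfies $\Psi f=f$.
\end{proof}

\subsection{Case $N\geq4$, $\varepsilon>0$ and $D>2$}\label{s4}

The next two sections use the graphs $F_\Lambda$ of Appendix \ref{app}, which should be read first. In these graphs $R$ moves between \emph{rooms}. Each cop must answer by occupying one of his prescribed \emph{posts}, or else $R$ can survive for $\Lambda$ turns.

\begin{proposition}
If $N\geq4$, $\varepsilon>0$ and $D>2$, some game on a cop-win graph has no positional SPE.
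\end{proposition}

\begin{proof}
Let $i_1<\dots<i_m$ list the numbers $1,\dots,N-1$, omitting $2$ if $N$ is odd. Then $m$ is odd and $m\geq3$. Extend the list to all integer subscripts by $i_{l+m}=i_l+N$, and put $d_l=N+i_{l-1}$. We have
\[
d_1=N-1,\qquad d_{l+m}=d_l+N,\qquad 1\leq d_{l+1}-d_l\leq2.
\]
Define a frame $F$ with a single room $o$ and the following further vertices and edges.
\begin{enumerate}
\item Each $C_i$ has a post $w_i$. For $1\leq l\leq m$, cop $C_{i_l}$ has a second post $p_l$, adjacent to $w_{i_l}$ and $o$. The set $M_i(o)$ consists of all posts of $C_i$.
\item For $2\leq l\leq m$ there are vertices $z_l,z'_l,q_l$. Both $z_l$ and $q_l$ are adjacent to $o,z'_l,p_1,\dots,p_{l-1}$. In addition, $q_l$ is adjacent to $z_l$ and $w_{i_{l-1}}$.
\end{enumerate}
The core consists of all vertices except the $z'_l$, which are corners since $N[z'_l]\subseteq N[q_l]$. Take a finite $\Lambda>4N(1+D)$. The graph $G=F_\Lambda$ is cop-win by Lemma \ref{frame}(1), and in it $N[z_l]\subseteq N[q_l]$.

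Let $s_n$ be the state with $R$ on $o$, each $C_i$ on $w_i$, and player $n$ to move. Suppose that the game starting at $s_1$ has a positional SPE. We consider only states reachable from $s_1$.

\medskip\noindent\underline{I. The cops keep to their posts.}
Call a state \emph{regular} if $R$ is on $o$ and each cop is on one of his posts. At such a state, the only vertices of $N[o]$ that can be uncovered are $o$ and the $z_l$, and none is uncovered if $C_1$ is on $p_1$. If $R$ enters an uncovered $z_l$, then $C_{i_{l-1}}$ can move to $q_l$ and capture on his next turn. By sending $C_1$ to $p_1$, the cops therefore ensure $\widehat T(s)\leq4N$ at each regular state.

By Lemma \ref{basic}(3), $T(s)<\Lambda$, and the play from $s$ visits no safe state. By Lemma \ref{frame}(3), the cops therefore remain on their posts until the next robber turn, unless capture occurs first.

\medskip\noindent\underline{II. If $R$ moves from a guarded state to an uncovered $z_l$, capture occurs $d_l$ turns later.}
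Put $j=i_{l-1}$, so that $d_l=N+j$. No cop stands on $p_1,\dots,p_{l-1}$. So in the next $N-1$ turns no cop can reach $z_l$ or $z'_l$, and only $C_j$ can reach $q_l$. Whatever the cops do in these turns, $R$ can then move to $z'_l$ and avoid capture before turn $N+j$. By subgame perfection he is not captured earlier, even after a deviation of $C_j$ at turn $j$.

If $C_j$ moves to $q_l$ at turn $j$, he covers $N[z_l]$ and so captures at turn $N+j$. His equilibrium payoff is thus at least $a\gamma^{N+j}$, and capture occurs no later than that turn.

\medskip\noindent\underline{III. The choice of $R$.}
Consider a guarded state. By Lemma \ref{basic}(2), a move to a covered vertex is followed by capture within $N-1=d_1$ turns. A move to a door of $C_{N-1}$ attains this bound.

Suppose that some $p_l$ is occupied, and take the least such $l$. The uncovered vertices of $N[o]$ are exactly the $z_k$ with $2\leq k\leq l$. By II, capture occurs $d_l$ turns after the move of $R$.

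If no $p_l$ is occupied, the state is $s_N$. Leaving $o$ yields at most $d_m$ further turns. Staying leads, by I, to another guarded state, and yields at least $N+d_1>d_m$ further turns. So $R$ stays at $s_N$.

\medskip\noindent\underline{IV. The choices of the cops.}
By I, a cop $C_i$ with only one post stays at $s_i$. At $s_{i_l}$, cop $C_{i_l}$ either stays or moves to $p_l$; in the latter case we say that $l$ \emph{pushes}. Extend this notion periodically to all integers $l$. Since $T(s_1)<\infty$, some index pushes.

Measure time from $s_1$. By I and III, if the first push is at $l$, capture occurs at time $N+d_l$. The captor is the cop whose number is $i_{l-1}$ modulo $N$. So $C_{i_l}$ gets $b\gamma^{N+d_l}$ by pushing. If he stays once and then conforms, the outcome is that of the least $l'>l$ that pushes, where $l'\leq l+m$.

If $l'=l+1$, he is the captor and gets at least $a\gamma^{N+d_l+2}>b\gamma^{N+d_l}$. If $l+2\leq l'\leq l+m$, he is not the captor and gets $b\gamma^{N+d_{l'}}<b\gamma^{N+d_l}$. Hence $l$ pushes iff $l+1$ does not. This is impossible, because the period $m$ is odd.
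\end{proof}

\subsection{Case $\varepsilon>0$ and $D>N+1$}\label{s5}

We now consider all positional NE, including those sustained by threats that are not credible. The example contains a room in which $R$ and one cop each wait for the other to act. A second cop decides which of them acts first. Shortcuts let $R$ test how the cops would respond to a deviation, and this limits the threats they can make.

Write $A=C_{N-2}$ and $B=C_{N-1}$. Choose $L=\ell N$, with $\ell$ an integer so large that
\begin{equation}\label{early}
b\gamma^{8N}>a\gamma^{L}.
\end{equation}
In particular $L>8N$. Define a frame $F$ as follows.
\begin{enumerate}
\item The rooms are $x_1,\dots,x_9$. The edges between rooms are $x_kx_{k+1}$ for $1\leq k\leq7$, together with $x_1x_4$, $x_2x_4$, $x_4x_7$ and $x_7x_9$.
\item Table \ref{posts} lists the posts in each $M_i(x_k)$. A post shown with a set $O$ is adjacent to the room $x_j$ iff $j\notin O$. Entries with the same name denote the same post; all other entries denote distinct posts.
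\item Any two posts of the same cop are adjacent, except for the pairs $\alpha_1\mu$, $\alpha_2\lambda$ and $\beta p$.
\item A pendant path with $\ell-1$ new vertices is attached to $x_8$, and one with $\ell$ new vertices to $x_9$. We call these the \emph{tails}. The core consists of the rooms and posts.
\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|l|l|}\hline
Room & $A$ & $B$ & Each other cop\\\hline
$x_1$ & $\alpha_1:\{2,4\}$ & $e:\{2,3,4\}$ & $\{2,4\}$\\
$x_2$ & $\alpha_2:\{3,4\}$ & $e$ & $\{3,4\}$\\
$x_3$ & $\{4\}$ & $e$ & $\{4\}$\\
$x_4$ & $\lambda:\{2,7\}$, \ $\mu:\{1,5\}$ & $\beta:\{5,7\}$ & $\{5,7\}$\\
$x_5$ & $\{6\}$ & $\{6\}$ & $\{6\}$\\
$x_6$ & $\{7\}$ & $w:\{7,9\}$ & $\{7\}$\\
$x_7$ & $\{7,8,9\}$ & $w$, \ $p:\{4,8\}$ & $\{7,8,9\}$\\
$x_8$ & $\emptyset$ & $\{8\}$ & $\{8\}$\\
$x_9$ & $\{9\}$ & $\emptyset$ & $\{9\}$\\\hline
\end{tabular}
\caption{The posts, each with the rooms it leaves uncovered.}\label{posts}
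\end{table}

For $k\neq4,7$ there is one guarded state $g_k$ with $R$ on $x_k$. At $x_4$ there are two, $g_\lambda$ and $g_\mu$, named after the post of $A$. At $x_7$ there are two, $g_w$ and $g_p$, named after the post of $B$.

Call a move of $R$ from a guarded state \emph{free} if it leads to an uncovered vertex. Moves to doors and hubs are not free. Neither are moves to posts: in each of the three nonadjacent pairs, each post is nonadjacent to the room at which the other is used. So Table \ref{posts} gives the following free moves.
\[
\begin{array}{c|c|c|c|c|c|c|c|c|c|c}
g_1&g_2&g_3&g_\lambda&g_\mu&g_5&g_6&g_w&g_p&g_8&g_9\\\hline
x_2,x_4&x_3,x_4&x_4&x_7&x_5&x_6&x_7&x_7,x_9&x_8&\text{tail}&\text{tail}
\end{array}
\]

\begin{lemma}\label{tail}
Suppose that $R$ enters the tail from $g_8$, and count time from $g_8$. Then $R$ can avoid capture before time $L-1$, and $A$ can ensure that he is the sole captor by that time. The same holds for $g_9$, with $B$ and $L+N$ in place of $A$ and $L-1$.
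\end{lemma}

\begin{proof}
Let the tail have $k$ vertices and let $C_j$ be the cop named. He is the only cop adjacent to the room. If he moves to the room and then down the tail, $R$ cannot pass him, and every other cop is strictly behind him after each of that cop's moves. So $C_j$ is the sole captor, at the latest on his $(k+1)$-th move, which is at time $1+kN+j$. If $R$ runs to the end of the tail and waits, no cop reaches him earlier. Substitute $(k,j)=(\ell-1,N-2)$ and $(k,j)=(\ell,N-1)$.
\end{proof}

\begin{proposition}\label{standoff}
Let $\varepsilon>0$, $D>N+1$ and $G=F_\Lambda$, with $\Lambda$ finite or infinite. Then $\widehat T(g_1)\leq L+7N$, but every positional NE of $\Gamma_N(G|g_1,\gamma,\varepsilon)$ has capture time at least $\Lambda$.
\end{proposition}

\begin{proof}
The cops can answer each free move to a room by moving to their posts, with $B$ choosing $p$ at $x_7$ whenever he can reach it. They can answer a move that is not free by capture. Then $R$ is captured, or reaches $g_8$ by time $7N$, or reaches $g_9$ by time $5N$. Lemma \ref{tail} gives the first assertion.

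Suppose now that $\sigma$ is a positional NE with capture time $T<\Lambda$. Call a state \emph{accessible} if $R$ can reach it from $g_1$ while the cops follow $\sigma$. Every play in which the cops follow $\sigma$ ends by time $T$. So no accessible state is safe, and $R$ cannot make an accessible state recur.

\medskip\noindent\underline{I. The routes available to $R$.}
By Lemma \ref{frame}(3), a free move to a room from an accessible guarded state is followed by another guarded state. Because of the three missing edges, entering $x_4$ from $g_1$ leads to $g_\lambda$, entering $x_4$ from $g_2$ leads to $g_\mu$, and entering $x_7$ from $g_\lambda$ leads to $g_w$.

Both the move to $x_7$ from $g_6$ and staying at $g_w$ lead to the same state $u$. In it $R$ is on $x_7$, cop $B$ is on $w$ and has the move, and the other cops are on their posts for $x_7$. If $B$ stayed at $u$, then $R$ could make $g_w$ recur. So $B$ moves to $p$ at $u$.

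The only choice left to the cops is that of $A$ between $\lambda$ and $\mu$, after $R$ enters $x_4$ from $g_3$. Call the state of this choice $v$. Free moves therefore give the following routes, with times obtained from Lemma \ref{tail}.
\[
\begin{array}{c|l|l|l}
&\text{Guarded states}&\text{Time}&\text{Available}\\\hline
1&g_1,g_\lambda,g_w,g_p,g_8&L+4N-1&\text{always}\\
2&g_1,g_\lambda,g_w,g_9&L+4N&\text{always}\\
3&g_1,g_2,g_\mu,g_5,g_6,g_p,g_8&L+6N-1&\text{always}\\
4&g_1,g_2,g_3,g_\lambda,g_w,g_p,g_8&L+6N-1&\text{if $A$ chooses $\lambda$ at $v$}\\
5&g_1,g_2,g_3,g_\lambda,g_w,g_9&L+6N&\text{if $A$ chooses $\lambda$ at $v$}\\
6&g_1,g_2,g_3,g_\mu,g_5,g_6,g_p,g_8&L+7N-1&\text{if $A$ chooses $\mu$ at $v$}
\end{array}
\]
Every guarded state is accessible. So are \emph{both} states that result from choosing $\lambda$ or $\mu$ at $v$. Indeed, $B$ uses the same post $e$ for $x_1,x_2,x_3$, so these two states occur on routes 1 and 3 respectively.

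The time $T$ is at least that of each available route, so $T>L>8N$. If the equilibrium play left the routes by a move that is not free, Lemma \ref{basic}(2) would give $T\leq8N$. So it follows a route, say one with listed time $t$. The cop named in Lemma \ref{tail} can secure $a\gamma^t$, whence $T\leq t$. Thus the play follows the longest available route, $T$ is its listed time, and that cop, who moves at time $T$, is the sole captor.

\medskip\noindent\underline{II. Moves that are not free.}
Call such a move \emph{fatal} if, with the cops following $\sigma$, capture occurs before the next robber turn. Moves to posts and doors are fatal by Lemma \ref{frame}(2). The moves from $g_\mu$ to $x_1$ and from $g_\lambda$ to $x_2$ are fatal by Lemma \ref{frame}(3), because $A$ cannot reach the required post. Hubs are covered by all cops. Inspection of Table \ref{posts} now gives the following.
\begin{enumerate}
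\item[(a)] At $g_\lambda,g_\mu,g_5,g_6,g_p,g_8$, a move that is not free is fatal or leads to a vertex covered by $A$, except possibly the moves from $g_p$ to $x_7$ and $x_9$.
\item[(b)] At $g_w,g_9$, a move that is not free is fatal or leads to a vertex covered by $B$.
\end{enumerate}
In each deviation below, the deviating cop changes one move and so reaches an accessible state. He then follows $\sigma$, except that he captures whenever he can and, where stated, uses Lemma \ref{tail}. Guarded states occur by time $7N$. So if $R$ makes a fatal move from one of them, or moves from one of them to a vertex covered by the deviator, capture occurs by time $8N$. By (\ref{early}) the deviator then gains.

\medskip\noindent\underline{III. $A$ chooses $\lambda$ at $v$.}
The play follows route 5, so $T=L+6N$ and $A$ gets $b\gamma^T$.

We first show that the two exceptional moves in (a) are fatal. By route 3, $R$ can reach $g_p$ at time $5N$. If moving to $x_9$ were not fatal, he would reach $g_9$ at time $6N$ and last until $L+7N>T$. If staying on $x_7$ were not fatal, he would return to $g_p$, which is impossible, or reach $g_w$ at time $6N$ and last until $L+8N>T$.

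Now let $A$ choose $\mu$ at $v$. By II, he gains unless $R$ follows route 6 into the tail. In that case Lemma \ref{tail} gives $A$ at least $a\gamma^{T+N-1}>b\gamma^T$. So $A$ always gains, a contradiction.

\medskip\noindent\underline{IV. $A$ chooses $\mu$ at $v$.}
The play follows route 6, so $T=L+7N-1$, cop $A$ gets $a\gamma^T$ and cop $B$ gets $b\gamma^T$. The play passes through $u$ and reaches $g_p$ at time $6N$.

Suppose that $\sigma$ tells $R$ to stay at $g_w$. Let $A$ choose $\lambda$ at $v$. By (a), he gains unless $R$ moves from $g_\lambda$ to $x_7$. In that case the play reaches $g_w$ at time $4N$ and $g_p$ at time $5N$. From there it continues as the equilibrium play does, and $A$ gets $a\gamma^{T-N}>a\gamma^T$.

Suppose instead that $\sigma$ tells $R$ to leave $x_7$ at $g_w$. Let $B$ stay at $u$, so that $g_w$ occurs at time $6N$. By (b), he gains unless $R$ moves to $x_9$ and then enters the tail from $g_9$, which occurs at time $7N$. In that case Lemma \ref{tail} gives $B$ at least
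\[
a\gamma^{L+8N}=a\gamma^{T+N+1}>b\gamma^T,
\]
because $D>N+1$. In either case $\sigma$ is not a NE.
\end{proof}

\begin{corollary}
If $\varepsilon>0$ and $D>N+1$, some game on a cop-win graph has no positional SPE. In particular, this holds for $N=3$, $\varepsilon>0$ and $D>4$.
\end{corollary}

\begin{proof}
Take a finite $\Lambda>(1+D)(L+7N)$. Then $F_\Lambda$ is cop-win. By Lemma \ref{basic}(3), a positional SPE from $g_1$ would have capture time below $\Lambda$, contrary to Proposition \ref{standoff}.
\end{proof}

\begin{corollary}
If $\varepsilon>0$ and $D>N+1$, then in $\Gamma_N(F_\infty|g_1,\gamma,\varepsilon)$ some trigger strategies NE leads to capture, but no positional NE does.
\end{corollary}

\begin{proof}
The second assertion is Proposition \ref{standoff} with $\Lambda=\infty$. For the first, consider a state where $C_n$ moves and the value of $\Gamma_N^n$ is zero. All its successors have value zero, so every move is optimal there. Choose $\phi_n^n$ to be CR-optimal at all such states, for every cop $C_n$.

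Consider the play of the resulting trigger profile. If it visits a state at which $\Gamma_N^n$ has positive value for some cop $C_n$, then $\phi_n^n$ secures him a positive payoff, so capture occurs. Otherwise all cop moves are CR-optimal, and capture occurs because $\widehat T(g_1)<\infty$.
\end{proof}

This completes the proof of Theorem \ref{main}.

\section{Conclusion}

Table \ref{summary} collects the results. Its last column asks whether every game with $\widehat T(s_0)<\infty$ has a positional NE that leads to capture.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|c|c|}\hline
$\varepsilon$ & $N$ & $D$ & Always a SPE & Always a capturing NE\\\hline
$\varepsilon=0$ & $N\geq3$ & -- & yes & not decided here\\\hline
$\varepsilon>0$ & $N=3$ & $D\leq4$ & yes & yes\\\hline
$\varepsilon>0$ & $N=3$ & $D>4$ & no & no\\\hline
$\varepsilon>0$ & $N\geq4$ & $D\leq2$ & yes & yes\\\hline
$\varepsilon>0$ & $N\geq4$ & $2<D\leq N+1$ & no & not decided here\\\hline
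$\varepsilon>0$ & $N\geq4$ & $D>N+1$ & no & no\\\hline
\end{tabular}
\caption{Existence of pure positional equilibria in SCAR.}\label{summary}
\end{table}

When $\varepsilon=0$ or $D\leq\kappa$, the restrictions on the graph found in \cite{KK2} come from the trigger construction alone. For all other parameter values, some games need memory or randomization for subgame perfection. The value $\varepsilon=0$ is isolated: for fixed $N$ and $\gamma$, existence fails on some graph for every sufficiently small $\varepsilon>0$.

Besides the two undecided entries, one question remains. When $\varepsilon>0$ and $D>\kappa$, we do not know whether every game has some pure positional NE, if this is required neither to be subgame perfect nor to lead to capture.

\appendix

\section{Appendix}\label{app}

Here we construct the graphs used in Sections \ref{s4} and \ref{s5}. A vertex $v$ is a \emph{corner} if $N[v]\subseteq N[v']$ for some $v'\neq v$. A finite graph is cop-win iff it can be reduced to one vertex by successively deleting corners \cite{NW}.

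\begin{definition}
A \emph{frame} is a finite simple graph $F$, not necessarily connected, with the following data.
\begin{enumerate}
\item A set of vertices, the \emph{core}, to which $F$ can be reduced by successively deleting corners.
\item Pairwise disjoint nonempty subsets $X,\Pi_1,\dots,\Pi_{N-1}$ of the core, with no edge between $\Pi_i$ and $\Pi_j$ for $i\neq j$. The elements of $X$ are \emph{rooms}, and those of $\Pi_i$ are the \emph{posts} of $C_i$.
\item A nonempty set $M_i(x)\subseteq\Pi_i$ for each room $x$ and each cop $C_i$.
\end{enumerate}
\end{definition}

For a positive integer $\Lambda$, let $H_\Lambda$ be the path with $\Lambda$ vertices, rooted at an end. Let $H_\infty$ be the hypercube of dimension $2N$, rooted at any vertex. For $\Lambda$ finite or infinite, the connected graph $F_\Lambda$ is obtained from $F$ in three steps.
\begin{enumerate}
\item For each room $x$ and cop $C_i$, add $N$ vertices, the \emph{doors} of $C_i$ at $x$. Join each of them to $x$ and to all of $M_i(x)$.
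\item For each door $d$, add a \emph{hub} $h_d$. Join it to $d$, to the whole core and to all other hubs.
\item For each vertex $v$ that is a post or a door, add $N$ disjoint copies of $H_\Lambda$ and join their roots to $v$.
\end{enumerate}

\begin{definition}
A state $s$ on $F_\Lambda$ is \emph{guarded} if $R$ has the move and stands on a room $x$, and each $C_i$ stands in $M_i(x)$. It is \emph{safe} if $\widehat T(s)\geq\Lambda$.
\end{definition}

At a guarded state each hub is covered by all cops, and each door of $C_i$ at the current room is covered by $C_i$ alone.

\begin{lemma}\label{frame}
The following hold for every frame $F$.
\begin{enumerate}
\item If $\Lambda$ is finite, $F_\Lambda$ is cop-win.
\item A noncapture state in which $R$ has the move and stands on a post or a door is safe.
\item Suppose that $R$ is on a room, each $C_i$ is in $\Pi_i$, and a cop has the move. If no capture occurs before the next robber turn, the state at that turn is guarded or safe.
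\end{enumerate}
\end{lemma}

\begin{proof}
1. Delete the copies of $H_\Lambda$ leaf by leaf. Next delete the vertices of $F$ outside the core, which received no new neighbors. Each door $d$ is now a corner, since $N[d]\subseteq N[h_d]$. After the doors are deleted, any hub is adjacent to all other remaining vertices.

2. One of the $N$ copies of $H_\Lambda$ attached to the vertex of $R$ contains no cop. Its root is uncovered, and $R$ moves there. If $\Lambda$ is finite, he continues along the path, and each of his first $\Lambda$ moves ends on an uncovered vertex. If $\Lambda=\infty$, then at each later robber turn every cop covers at most two of the $2N$ neighbors of $R$ in the hypercube. So $R$ can always move to an uncovered one.

3. Let $x$ be the room. Each cop moves at most once before the robber turn, so only $C_i$ can then be in $\Pi_i$. If the state is not guarded, some $M_i(x)$ therefore contains no cop. A cop outside $M_i(x)\cup\{x\}$ covers at most one of the $N$ doors of $C_i$ at $x$. So $R$ can move to an uncovered door, and Part 2 applies at his next turn.
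\end{proof}

\begin{thebibliography}{99}

\bibitem{AGH} D. Andersson, V. Gurvich and T. D. Hansen, On acyclicity of games with cycles, \emph{Discrete Applied Mathematics} 158 (2010).

\bibitem{BGMOV} E. Boros, V. Gurvich, M. Milani\v{c}, V. Oudalov and J. Vi\v{c}i\v{c}, A three-person deterministic graphical game without Nash equilibria, \emph{Discrete Applied Mathematics} 243 (2018); arXiv:1610.07701.

\bibitem{FV} J. Filar and K. Vrieze, \emph{Competitive Markov Decision Processes}, Springer, 1997.

\bibitem{Fink} A. M. Fink, Equilibrium in a stochastic $n$-person game, \emph{Journal of Science of the Hiroshima University, Series A-I} 28 (1964).

\bibitem{GR} A. S. Goldstein and E. M. Reingold, The complexity of pursuit on a graph, \emph{Theoretical Computer Science} 143 (1995).

\bibitem{GSW} T. G. Griffin, F. B. Shepherd and G. Wilfong, The stable paths problem and interdomain routing, \emph{IEEE/ACM Transactions on Networking} 10 (2002).

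\bibitem{K} Ath. Kehagias, Generalized cops and robbers: a multi-player pursuit game on graphs, arXiv:1807.08500 (2018).

\bibitem{Kin} W. B. Kinnersley, Cops and Robbers is EXPTIME-complete, \emph{Journal of Combinatorial Theory, Series B} 111 (2015); arXiv:1309.5405.

\bibitem{KK1} G. Konstantinidis and Ath. Kehagias, Selfish cops and active robber: multi-player pursuit evasion on graphs, \emph{Theoretical Computer Science} 780 (2019); arXiv:1703.07695.

\bibitem{KK2} G. Konstantinidis and Ath. Kehagias, On positionality of trigger strategies Nash equilibria in SCAR, arXiv:1910.12763 (2019).

\bibitem{NW} R. Nowakowski and P. Winkler, Vertex-to-vertex pursuit in a graph, \emph{Discrete Mathematics} 43 (1983).

\bibitem{ZGL} M. Zinkevich, A. Greenwald and M. L. Littman, Cyclic equilibria in Markov games, \emph{Advances in Neural Information Processing Systems} 18 (2005).

\end{thebibliography}

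\end{document}
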